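# Generic comparability under nearly doubly stochastic semigroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two independent uniform points $X,Y$ of the simplex $\Delta_{n-1}$ are comparable under majorization with probability tending to zero. We determine how far this extends to semigroups of stochastic matrices that move the uniform vector by at most $\eta$ in $\ell^1$. It holds for all of them if $\eta\to0$, and fails for some of them for every fixed $\eta>0$. Among those containing the permutation matrices, the largest probability that $Y$ can be converted into $X$ is $\eta^{1/2+2\vartheta+o(1)}$, as $n\to\infty$ and then $\eta\to0$. Here $\vartheta\in[1/12,1/4]$ is a Gaussian persistence exponent. We also show that the matrices preserving a suitable set of high-entropy states, of vanishing relative volume, order all but a vanishing fraction of pairs by Shannon entropy alone.

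## 1. Introduction

A classical resource theory is specified by a semigroup $\mathcal S$ of row stochastic $n\times n$ matrices, acting on the simplex $\Delta_{n-1}$ of probability vectors. One writes $x\prec^{\mathcal S}y$ if $x=yQ$ for some $Q\in\mathcal S$. The doubly stochastic matrices give the majorization relation $\prec$. Throughout, $X$ and $Y$ are independent and uniform in $\Delta_{n-1}$.

Cunden, Czartowski, Gramegna and de Oliveira Junior [CCGO25] asked for the value of $P(X\prec^{\mathcal S}Y)$, guided by the expectation that it vanishes in high dimension. For majorization this was proved in [CFFG21], and with a polynomial rate in [JKM24]. For upper-triangular matrices the probability is $1/n$ [CCGO25]. Later work has treated block-triangular semigroups [CCGL26] and random meets and joins [BCGL26].

Some hypothesis on $\mathcal S$ is needed, since classical theories can be totally ordered [AdVS26]. A simple example is the semigroup fixing $(0,\dots,0,1)$, which ranks states by their last entry. This example singles out a coordinate and is far from doubly stochastic. We therefore ask: how close to majorization can a theory be if generic states are to remain comparable?

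Let $u=(1/n,\dots,1/n)$. We measure closeness by the **bias**
$$b(\mathcal S)=\sup_{Q\in\mathcal S}\|uQ-u\|_1,$$
which vanishes exactly when $\mathcal S$ consists of doubly stochastic matrices. We call $\mathcal S$ **symmetric** if it contains the permutation matrices.

### 1.1. Semigroups of small bias

Let $p_n(\eta)$ be the supremum of $P(X\prec^{\mathcal S}Y)$ over symmetric semigroups of bias at most $\eta$. Let $\underline p(\eta)$ and $\overline p(\eta)$ be its lower and upper limits as $n\to\infty$. Let $\vartheta$ be the persistence exponent of the centred stationary Gaussian process with correlation $(1+|t|/2)e^{-|t|/2}$ (Section 2.3).

**Theorem 1.**

(a) *There are absolute constants $C,c>0$ such that every sequence of semigroups $\mathcal S_n$ of bias at most $\eta$, symmetric or not, satisfies*
$$\limsup_{n\to\infty}P(X\prec^{\mathcal S_n}Y)\le C\eta^c.$$

(b) *As $\eta\to0$, both $\underline p(\eta)$ and $\overline p(\eta)$ equal $\eta^{1/2+2\vartheta+o(1)}$.*

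(c) *For $0<\eta<2/e$ we have $0<\underline p(\eta)\le\overline p(\eta)<1/2$. Both quantities tend to $1/2$ as $\eta\uparrow2/e$, and both equal $1$ for $\eta>2/e$.*

Thus the incomparability theorem extends to all semigroups of vanishing bias, and no fixed positive bound on the bias suffices. We do not claim a sharp exponent in (a). Since $n\to\infty$ is taken first, the theorem gives no new rate for ordinary majorization.

### 1.2. Entropy thresholds

Let $H$ be the Shannon entropy. A typical state has entropy close to $\log n-h_*$, where $h_*=1-\gamma$ and $\gamma$ is Euler's constant. Let $\mathcal S_h$ be the symmetric semigroup of all stochastic matrices that map
$$F_h=\{x:H(x)\ge\log n-h\}$$
into itself. For $h=0$ it induces majorization.

**Theorem 2.**

(a) *For fixed $0<h<h_*$, the lower and upper limits of $P(X\prec^{\mathcal S_h}Y)$ lie in $(0,1/2)$.*

(b) *Let $h=h_*-\delta_n$, with $\delta_n\to0$ and $\sqrt n\,\delta_n\to\infty$. With probability tending to one, neither $X$ nor $Y$ lies in $F_h$, and*
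$$X\prec^{\mathcal S_h}Y\iff H(X)>H(Y).$$

In (b), asymptotically all pairs are comparable, in exactly one direction. Conversion laws involving a single entropy are familiar in the limit of many copies [BG15], and exact total orders are studied in [DGKS23, AdVS26]. Here a single copy is converted exactly, and the order is total on typical pairs.

### 1.3. Outline of the paper

Section 2 collects background. Section 3 gives the construction and states the lower bounds. Section 4 states the upper bounds, proves the inequality behind the sharp exponent (Proposition 4.2), and derives Theorems 1 and 2. The remaining proofs are in Section 5, with two technical estimates in the appendices.

## 2. Background

### 2.1. Free states and monotones

All semigroups contain the identity. Passing to the closed convex hull preserves the semigroup property and the bias, and enlarges $\prec^{\mathcal S}$. We therefore take all semigroups to be compact and convex. A symmetric semigroup then contains every doubly stochastic matrix.

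The set of **free states** $F=u\mathcal S$ is compact and convex, and $FQ\subseteq F$ for $Q\in\mathcal S$. Hence the $\ell^1$ distance to $F$ cannot increase under $\mathcal S$. This distance is convex, so its level sets at positive levels have volume zero. Consequently
$$P(X\prec^{\mathcal S}Y\text{ and }Y\prec^{\mathcal S}X)\le P(X\in F)^2.\tag{2.1}$$

We also use the standard monotones obtained by minimizing a divergence over $F$ [CG19]. Let $\mathcal G$ consist of the smooth convex functions $g$ on $[0,\infty)$ with $g=0$ near $0$ and $g'=1$ near $\infty$. Set
$$D_g(x\|f)=\sum_i f_i\,g(x_i/f_i)=\int_0^\infty\sum_i(x_i-tf_i)_+\,g''(t)\,dt,\qquad M_g(x)=\min_{f\in F}D_g(x\|f).$$
The integral also covers the case $f_i=0$. It shows that $M_g$ is convex and that $M_g(xQ)\le M_g(x)$ for $Q\in\mathcal S$.

Suppose $x$ has positive entries, $f$ attains the minimum, and $w_i=g'(x_i/f_i)$. Then for every state $y$,
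$$0\le M_g(y)-M_g(x)-w\cdot(y-x)\le C_g\sum_i y_i\log(y_i/x_i).\tag{2.2}$$
For the upper bound, use $M_g(y)\le D_g(y\|f)$ and $\partial_v^2[f_i\,g(v/f_i)]\le C_g/v$. That bound identifies $w$ as the gradient of the convex function $M_g$ at $x$, which gives the lower bound.

### 2.2. Profiles and convex order

The **profile** $\tilde x(r)$, $0<r<1$, is $n$ times the $\lceil nr\rceil$-th smallest entry of $x$. Write $\langle\cdot\rangle$ for integration over $(0,1)$, and put
$$\tau(r)=-\log(1-r),\qquad \Phi_g(x)=\langle g(\tilde x)\rangle=\frac1n\sum_i g(nx_i).$$
For a probability measure $m$ on $[0,\infty)$ of mean one, let $K_m(t)=\int(v-t)_+\,dm(v)$. Write $K_x$ when $m$ is the empirical law of the numbers $nx_i$. For continuous convex $g$, integrable under two such measures, Taylor's formula gives
$$\int g\,dm-\int g\,dm'=\int_{(0,\infty)}(K_m-K_{m'})\,dg'.\tag{2.3}$$
By Strassen's theorem [Str65], if $K_m\le K_{m'}$ then there are random variables $T\sim m$ and $T'\sim m'$ with $E[T'\mid T]=T$.

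### 2.3. Persistence exponents

Let $W$ be a Brownian motion. The processes
$$U_+(t)=\int_t^\infty(v-t)e^{-(v-t)/2}\,dW_v,\qquad U_-(s)=e^{-3s/2}\int_0^{e^s}(e^s-v)\,dW_v$$
are stationary. Their correlations at lag $t\ge0$ are
$$c_+(t)=(1+t/2)e^{-t/2},\qquad c_-(t)=\tfrac32e^{-t/2}-\tfrac12e^{-3t/2}.$$
As $T\to\infty$,
$$P(U_+\ge0\text{ on }[0,T])=e^{-\vartheta T+o(T)},\qquad P(U_-\ge0\text{ on }[0,T])=e^{-T/4+o(T)}.\tag{2.4}$$
The first formula defines $\vartheta$, which exists by Slepian's inequality and subadditivity. The second is the classical exponent of integrated Brownian motion [Sin92, AS15]. Since $c_-(t)\le c_+(t)\le c_-(t/3)$, Slepian's inequality gives $1/12\le\vartheta\le1/4$. We write $\theta=1/4+\vartheta$.

## 3. Semigroups that compare generic states

For continuous convex $g$ on $[0,\infty)$ and $h\ge g(1)$, let $\mathcal S_{g,h}$ consist of the stochastic matrices mapping $\{\Phi_g\le h\}$ into itself. This semigroup is symmetric. Its set of free states is $\{\Phi_g\le h\}$, because it contains every matrix whose rows all equal one such state.

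**Proposition 3.1.** *Let $m$ be a probability measure on $[0,\infty)$ with mean one and $\int g\,dm\le h$. If*
$$K_x\le(1-\epsilon)K_y+\epsilon K_m$$
*for some $\epsilon\in[0,1]$, then $x\prec^{\mathcal S_{g,h}}y$.*

*Proof.* Give $\Omega=\{1,\dots,n\}\sqcup[0,\infty)$ the probability measure $(1-\epsilon)u\oplus\epsilon m$. For a state $f$, define $T_f(i)=nf_i$ on the first part and $T_f(v)=v$ on the second.

By Strassen's theorem, a random point $\omega\in\Omega$ can be coupled with a uniform index $J$ so that $E[T_y\mid J]=nx_J$. Put $k(\omega,j)=P(J=j\mid\omega)$ and
$$Q_{ij}=(1-\epsilon)k(i,j)+\epsilon\int v\,k(v,j)\,dm(v).$$
This matrix is stochastic, and $n(fQ)_j=E[T_f\mid J=j]$ for every state $f$. In particular $yQ=x$. By Jensen's inequality,
$$\Phi_g(fQ)\le(1-\epsilon)\Phi_g(f)+\epsilon\int g\,dm,$$
so $Q\in\mathcal S_{g,h}$. ∎

With probability $\epsilon$, the operation replaces its input by a state with profile law $m$, kept on separate coordinates, and then mixes. This suffices to repair the fluctuations of order $n^{-1/2}$ that separate two typical states.

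**Theorem 3.2.** *Let $g$ be continuous and convex, with $0<\int(e^{-t/3}-e^{-t})\,dg'(t)<\infty$. Put $h_g=\int_0^\infty g(v)e^{-v}dv$.*

(a) *For fixed $h>g(1)$, we have $\liminf_nP(X\prec^{\mathcal S_{g,h}}Y)>0$.*

(b) *Let $h=h_g-\delta_n$, with $\delta_n\to0$ and $\sqrt n\,\delta_n\to\infty$. With probability tending to one, neither $X$ nor $Y$ is free, and $X\prec^{\mathcal S_{g,h}}Y$ if and only if $\Phi_g(X)<\Phi_g(Y)$.*

The hypothesis covers the Shannon entropy and every Rényi entropy of finite positive order. For $g(v)=|v-1|$ we have $\Phi_g(x)=\|x-u\|_1$ and $h_g=2/e$, and $\mathcal S_{g,\eta}$ has bias at most $\eta$.

**Theorem 3.3.** *For $g(v)=|v-1|$, as $\eta\to0$,*
$$\liminf_{n\to\infty}P(X\prec^{\mathcal S_{g,\eta}}Y)\ge\eta^{2\theta+o(1)}.$$

## 4. Obstructions to comparability

The first bound needs no symmetry. Its proof perturbs the method of nearly independent convex test functions used in [JKM24].

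**Theorem 4.1.** *If $b(\mathcal S_n)\le\eta$ for all $n$, then $\limsup_nP(X\prec^{\mathcal S_n}Y)\le C\eta^c$, with absolute constants $C,c>0$.*

The sharp bound uses the semigroup property more fully. We show that a matrix in a symmetric semigroup of small bias can displace $u$ only in proportion to how much it mixes.

Divide $(0,1)$ into $n$ equal cells. To a stochastic matrix $Q$ associate a pair $(R,R')$ as follows. The point $R$ is uniform. If it lies in cell $i$, choose cell $j$ with probability $Q_{ij}$, and take $R'$ uniform in that cell. A **phase** is a map $\zeta$ from $(0,1)$ to the complex unit circle that carries Lebesgue measure to the uniform measure.

**Proposition 4.2.** *Let $n\ge2$, let $\mathcal S$ be symmetric with bias at most $\eta\le1/4$, and let $Q\in\mathcal S$. For every phase $\zeta$,*
$$|E\zeta(R')|\le4\eta\,E|\zeta(R)-\zeta(R')|^2.$$

*Proof.* If $F=\{u\}$, then $R'$ is uniform and there is nothing to prove. Otherwise $u$ is interior to $F$ in the hyperplane of sum one, since permutations act irreducibly on vectors of sum zero.

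Write $[\varphi]\in\mathbb R^n$ for the integrals of a function $\varphi$ over the cells. Then
$$E[\varphi(R)\psi(R')]=n([\varphi]Q)\cdot[\psi].$$
Also $[\varphi]\prec[\varphi^*]$, where $\varphi^*$ is the nonincreasing rearrangement of $\varphi$.

Let $v=[\cos\pi r]$, and let $a>0$ be maximal with $u+av\in F$. Since $\|v\|_1\ge1/2$, we have $a\le2\eta$. A supporting hyperplane at $u+av$ gives a vector $w$ with
$$\sum_i w_i=0,\qquad w\cdot v=1,\qquad w\cdot f\le a\quad(f\in F).$$
The entries of $v$ strictly decrease and $F$ is permutation invariant, so $w$ is nonincreasing.

Define an even $2\pi$-periodic function by $\Psi(\pi r)=w_{\lceil nr\rceil}$. Its Fourier coefficients satisfy $\Psi_0=0$, $\Psi_1=1$ and $|\Psi_2|\le1$. For the last bound, note that $\Psi$ is a constant plus a positive combination of indicators of arcs $[-s,s]$, and that $|\sin2s|/2\le\sin s$ on $[0,\pi]$.

Write $\zeta=e^{i\omega}$ and fix an angle $\alpha$. The vector $[1+a\cos(\omega-\alpha)]$ is majorized by $u+av$, so it and its image under $Q$ lie in $F$. The vector $n[\Psi(\omega-\alpha)]$ is majorized by $w$. Abbreviating $\omega=\omega(R)$ and $\omega'=\omega(R')$, we obtain
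$$E\big[(1+a\cos(\omega-\alpha))\Psi(\omega'-\alpha)\big]\le a.$$
Multiply by $1+\cos(\alpha-\alpha_0)\ge0$ and average over $\alpha$:
$$E\Big[\cos(\omega'-\alpha_0)+a\cos(\omega-\omega')+\tfrac{a\Psi_2}{2}\cos(2\omega'-\omega-\alpha_0)\Big]\le a.$$
Since $\alpha_0$ is arbitrary, with $\zeta=\zeta(R)$ and $\zeta'=\zeta(R')$ this reads
$$\Big|E\Big[\zeta'+\tfrac{a\Psi_2}{2}\zeta'^2\bar\zeta\Big]\Big|\le\tfrac a2E|\zeta-\zeta'|^2.$$
Now $\zeta'^2\bar\zeta=\bar\zeta(\zeta'-\zeta)^2+2\zeta'-\zeta$ and $E\zeta=0$. Hence $(1-a)|E\zeta'|\le aE|\zeta-\zeta'|^2$, and $a\le2\eta\le1/2$ finishes the proof. ∎

**Theorem 4.3.** *As $\eta\to0$, we have $\overline p(\eta)\le\eta^{2\theta+o(1)}$.*

Our last bound shows that the condition $\delta_n\to0$ in Theorem 2(b) reflects a general obstruction.

**Theorem 4.4.** *Let $\mathcal S_n$ be symmetric. Suppose that, for some $\delta>0$, every free state $f$ of every $\mathcal S_n$ satisfies $\langle|\tilde f-\tau|\rangle\ge\delta$. Then $\limsup_nP(X\prec^{\mathcal S_n}Y)<1/2$.*

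*Deduction of Theorems 1 and 2.* Theorem 1(a) is Theorem 4.1, and Theorem 1(b) combines Theorems 3.3 and 4.3.

For Theorem 1(c), take $g(v)=|v-1|$. Positivity follows from Theorem 3.2(a). The strict upper bound follows from Theorem 4.4, applied to nearly optimal semigroups with $\delta=2/e-\eta$. If $\underline p(\eta)$ did not tend to $1/2$, there would be increasing $n_k\ge k^3$ with $\sup_k p_{n_k}(2/e-1/k)<1/2$, contrary to Theorem 3.2(b). For $\eta>2/e$, the state $X$ is free with probability tending to one, and can then be reached from every state.

For Theorem 2, take $g(v)=v\log v$, so that $\Phi_g=\log n-H$ and $h_g=h_*$. Apply Theorems 3.2 and 4.4. The hypothesis of the latter holds for fixed $h<h_*$, because $\varphi\mapsto\langle\varphi\log\varphi\rangle$ is lower semicontinuous in $L^1$. ∎

## 5. Proofs

### 5.1. Preparatory propositions

For $s\ge3$ put $\rho_s(t)=e^{-t/s}-e^{-t}$, and let $\rho=\rho_3$. Let $\mathcal C$ be the space of continuous functions $A$ on $(0,\infty)$ such that $A/\rho\to0$ at both ends, with norm $\|A\|_\rho=\sup|A|/\rho$. Set
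$$\sigma_n=\sqrt{n/2},\qquad G_n=\sigma_n(K_Y-K_X).$$
With $N_0=\int_0^\infty e^{-v/2}dW_v$ and $N_1=\int_0^\infty(v-1)e^{-v/2}dW_v$, define
$$G(t)=e^{-t/2}U_+(t)-e^{-t}N_0-(1+t)e^{-t}N_1.\tag{5.1}$$
For $t\le t'$,
$$EG(t)G(t')=e^{-t'}\Big[2+t'-t-e^{-t}\big(1+(1+t)(1+t')\big)\Big].\tag{5.2}$$
This covariance is nonnegative, since the bracket increases in $t'$ and is nonnegative at $t'=t$.

**Proposition 5.1.** *Both $\sqrt n(K_X-e^{-t})$ and $G_n$ converge in law to $G$ in $\mathcal C$. The law of $G$ is quasi-invariant under translations by $C_c^\infty(0,\infty)$, and hence has full support in $\mathcal C$.*

*Proof.* Write $nX_i=Z_i/\bar Z$, where the $Z_i$ are independent standard exponentials and $\bar Z$ is their average. By the Chibisov–O'Reilly theorem [SW86], the empirical process
$$\alpha_n(t)=\sqrt n\big(\tfrac1n\#\{i:Z_i>t\}-e^{-t}\big)$$
converges in law, in the norm $\sup e^{2t/5}|\cdot|$, to $\alpha(t)=\int_t^\infty e^{-v/2}dW_v-e^{-t}N_0$. Jointly, $\sqrt n(\bar Z-1)=\int\alpha_n$ converges to $N_1$. Therefore
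$$-\frac d{dt}\sqrt n(K_X-e^{-t})=\alpha_n(\bar Zt)+\sqrt n(e^{-\bar Zt}-e^{-t})$$
converges in the norm $\sup e^{t/3}|\cdot|$ to $\alpha-te^{-t}N_1=-G'$. The functions $K_X-e^{-t}$ vanish at $0$ and $\infty$, so integration gives convergence in $\mathcal C$. Independence gives the statement for $G_n$.

For $A\in C_c^\infty(0,\infty)$, adding the drift $A''(v)e^{v/2}dv$ to $dW_v$ adds $A$ to $G$. The Cameron–Martin theorem gives quasi-invariance, and such functions $A$ are dense in $\mathcal C$. ∎

Write $B_g(a,b)=g(a)-g(b)-g'(b)(a-b)$.

**Proposition 5.2.**

(i) *We have $E\langle\tilde X\log(\tilde X/\tau)\rangle=O(n^{-3/4})$. Hence $\langle B_g(\tilde X,\tau)\rangle=O_P(n^{-3/4})$ whenever $tg''(t)$ is bounded.*

(ii) *If $w_n$ are uniformly bounded and converge almost everywhere to $w\circ\tau$, then $\sigma_n\langle w_n(\tilde Y-\tilde X)\rangle$ converges in law to $-\int G'w\,dt$, jointly for finitely many such sequences. The limit is degenerate only if $w$ is almost everywhere constant.*

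*Proof.* By Rényi's representation of order statistics, $\tilde X(r)$ has the law of $\sum_{j\le\lceil nr\rceil}nV_j/(n-j+1)$, with $V$ uniform in $\Delta_{n-1}$. The variables $nV_j$ have mean one, variance at most one and negative covariances. Comparing harmonic sums with logarithms gives
$$E|\tilde X(r)-\tau(r)|^2\le\frac{C}{n(1-r)}.\tag{5.3}$$
Since $a\log(a/b)-a+b\le C|a-b|^{3/2}b^{-1/2}$ and $(1-r)^{-3/4}\tau^{-1/2}$ is integrable, (i) follows.

For (ii), suppose first that $w_n=w\circ\tau$ with $w=g'\in C_c^\infty(0,\infty)$. By (i) and (2.3), the statistic equals $\int G_nw'\,dt+o_P(1)$, so Proposition 5.1 applies. The general case follows by bounded almost everywhere approximation, because $G'$ is integrable and (5.3) gives
$$E|\sigma_n\langle\varphi(\tilde Y-\tilde X)\rangle|\le C\langle|\varphi|(1-r)^{-1/2}\rangle.$$
If the limit is degenerate, quasi-invariance gives $\int A'w=0$ for all $A\in C_c^\infty(0,\infty)$. ∎

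We use three coordinates interchangeably: the value $t$, the rank $r=1-e^{-t}$, and $z=\log(r/(1-r))$. Put
$$\varsigma=r^{3/2}(1-r)^{1/2},\qquad \hat G(z)=G(t)/\varsigma.$$

**Proposition 5.3.** *The variances of $\hat G(z)$ and $\hat G'(z)$ are bounded in $z$. For fixed $a>0$, as $L\to\infty$,*
$$P\big(\hat G(z)\ge ae^{-|z|/2}\text{ for }|z|\le L\big)\ge e^{-\theta L-o(L)},$$
$$P\big(\hat G(z)\ge-1/L\text{ for }|z|\le L\big)\le e^{-\theta L+o(L)}.$$

The proof is in Appendix B. We also use the following consequence of Jensen's inequality. If a centred $C^1$ Gaussian process $\Xi$ and its derivative have standard deviations at most $s$ on an interval $J$ of length at most one, then
$$P\Big(\int_J|\Xi'|>xs|J|\Big)+P\Big(\sup_J|\Xi|>xs\Big)\le Ce^{-cx^2}.\tag{5.4}$$

### 5.2. Proofs of Theorems 3.2 and 3.3

By Skorokhod's representation, we may assume that almost surely $\|G_n-G\|_\rho\to0$ and $\|K_Y-e^{-t}\|_\rho=O(n^{-1/2})$. With $\epsilon=a/\sigma_n$, the condition of Proposition 3.1 becomes
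$$G_n\ge a(e^{-t}-K_m)+a(K_Y-e^{-t}).\tag{5.5}$$

Let $m_s=(1-1/s)\delta_0+s^{-2}e^{-v/s}dv$. This probability measure has mean one, and $K_{m_s}=e^{-t/s}$. For $m=(1-\beta)\delta_1+\beta m_s$,
$$e^{-t}-K_m\le A_*-\beta\rho_s,\qquad\text{where } A_*(t)=e^{-t}-(1-t)_+.$$
Take $a=1$ and use $\rho\le\rho_s$. Whenever $\int g\,dm\le h$, Fatou's lemma gives
$$\liminf_nP(X\prec^{\mathcal S_{g,h}}Y)\ge P\big(G\ge A_*-\tfrac\beta2\rho_s\big).\tag{5.6}$$

*Proof of Theorem 3.2(a).* Take $s=3$. By (2.3), $\int g\,dm_3$ is finite, so $\int g\,dm\le h$ for small $\beta$. Since $A_*\in\mathcal C$ and $G$ has full support, the right side of (5.6) is positive. ∎

*Proof of Theorem 3.3.* Put $\ell=\log(1/\eta)$, $s=\ell$ and $\beta=\eta/2$. Then $\int|v-1|\,dm\le\eta$. Moreover,
$$A_*/\varsigma\le Ce^{-|z|/2},\qquad \rho_\ell/\varsigma\ge ce^{|z|(1/2-1/\ell)}.$$
Fix $\varepsilon\in(0,1)$ and let $L=(2+\varepsilon)\ell$. By Proposition 5.3, the inequality on the right of (5.6) holds on $|z|\le L$ with probability at least $\eta^{(2+\varepsilon)\theta+o(1)}$. By (5.4), the probability that it fails elsewhere is at most
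$$C\sum_{k\ge0}\exp(-c\eta^{-\varepsilon}e^{k/3}),$$
which is smaller than every power of $\eta$. Let $\varepsilon\to0$. ∎

*Proof of Theorem 3.2(b).* Put $\Lambda(A)=\int A\,dg'$, a nonzero continuous functional on $\mathcal C$. By (2.3), $\Phi_g(X)=h_g+O_P(n^{-1/2})$, so neither state is free with probability tending to one. Also
$$\sigma_n(\Phi_g(Y)-\Phi_g(X))=\Lambda(G_n)\to\Lambda(G),$$
and $\Lambda(G)$ is a nondegenerate Gaussian variable.

Fix an outcome with $\Lambda(G)>0$. Choose $\beta>0$ with $3\beta\Lambda(\rho)<\Lambda(G)$, and $A_0\in C_c^\infty(0,\infty)$ with $\|G-A_0\|_\rho\le\beta$. Then $A=A_0-2\beta\rho$ satisfies
$$G\ge A+\beta\rho,\qquad\Lambda(A)>0.$$
Let $\lambda_n=\delta_n/\Lambda(A)$ and
$$m=(1-2\beta\lambda_n)e^{-v}dv+2\beta\lambda_nm_3-\lambda_nA_0''(v)\,dv.$$
For large $n$ this is a probability measure of mean one. It has $K_m=e^{-t}-\lambda_nA$, so $\int g\,dm=h_g-\delta_n$.

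Take $a=1/\lambda_n=o(\sqrt n)$. Then $\epsilon\to0$, and (5.5) reads $G_n\ge A+o(1)\rho$, which holds for large $n$. Thus, outside an event of vanishing probability, $\Phi_g(X)<\Phi_g(Y)$ implies $X\prec^{\mathcal S_{g,h}}Y$. The converse follows by exchanging $X$ and $Y$ and using (2.1). ∎

### 5.3. Proof of Theorem 4.1

For independent standard exponentials, the Laguerre Poincaré inequality states that $\operatorname{Var}\varphi(Z)\le E\sum_iZ_i(\partial_i\varphi)^2$ [BGL14]. Apply it to a function of $X=Z/\sum_jZ_j$. The sum is independent of $X$ and its reciprocal has mean $1/(n-1)$, so
$$\operatorname{Var}\varphi(X)\le\frac1{n-1}E\sum_iX_i(\partial_i\varphi)^2.\tag{5.7}$$

Fix $g\in\mathcal G$ with $g''$ supported in $[1,2]$, extended by zero to the left. For $k\ge1$, let $g_k(v)=g(v-k)$ and $\varphi_k=M_{g_k}-\Phi_{g_k}$. By (2.2),
$$\partial_i\varphi_k(x)=g_k'(x_i/f_i)-g_k'(nx_i)$$
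for a free state $f$ depending on $x$. This is at most $\min(1,Ck|\log(nf_i)|)$ in absolute value. Hence $\frac1n\sum_i(\partial_i\varphi_k)^4\le Ck\eta$. By Cauchy–Schwarz, (5.7) and $E[n\sum_iX_i^2]\le2$,
$$E\big[\sigma_n^2(\varphi_k(Y)-\varphi_k(X))^2\big]\le C\sqrt{k\eta}.\tag{5.8}$$

The variables $e^{k/2}\sigma_n(\Phi_{g_k}(Y)-\Phi_{g_k}(X))$ converge jointly to $\xi_k=e^{k/2}\int G\,dg_k'$. By (5.1) and full support, the variances of the $\xi_k$ lie between two positive constants. By (5.2), their covariances are $O(e^{-|k-k'|/3})$.

For a large constant $j_0$, the correlation matrix of $\xi_{j_0},\xi_{2j_0},\dots,\xi_{qj_0}$ therefore has spectrum in $[0.9,1.1]$, for every $q$. After standardization, their density is at most $(11/9)^{q/2}$ times that of independent $N(0,1.1)$ variables. So for a small constant $c_0>0$, they are all at least $-c_0$ with probability at most $0.7^q$.

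If $X\prec^{\mathcal S_n}Y$, then $M_{g_k}(X)\le M_{g_k}(Y)$ for every $k$. Chebyshev's inequality and (5.8) now give
$$\limsup_nP(X\prec^{\mathcal S_n}Y)\le0.7^q+Ce^{2qj_0}\sqrt\eta.$$
For small $\eta$, take $q=\lfloor\log(1/\eta)/(8j_0)\rfloor$. ∎

### 5.4. Proof of Theorem 4.3

Let $\eta$ be small and $\ell=\log(1/\eta)$. Constants $C,c$ do not depend on $\eta$. Define
$$\lambda(r)=\sqrt{\eta^4+\sin^2\pi r},\qquad v_0(r)=\int_0^r\frac{ds}{\lambda(s)},\qquad d(r,r')=\min(1,|v_0(r)-v_0(r')|).$$
Call a function $v$ on $[0,1]$ **$\kappa$-regular** if $v'$ extends to a smooth $1$-periodic function and $|v^{(j)}|\le\kappa\lambda^{-j}$ for $1\le j\le4$. The function $v_0$ is $C$-regular. For the pair $(R,R')$ associated with $Q$, put
$$\mathcal E=E\,d(R,R')^2,\qquad\nu(v)=Ev(R')-Ev(R).$$

**Lemma 5.4.** *Under the hypotheses of Proposition 4.2, every $\kappa$-regular $v$ satisfies $|\nu(v)|\le C\kappa\ell^2\eta\,\mathcal E$.*

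The proof is in Appendix A. We use the lemma twice: first to bound $\mathcal E$, and then to constrain $G$.

**An identity.** Suppose $X=YQ$, with $Q$ in a symmetric semigroup of bias at most $\eta$. Composing with permutations, we may take both states in increasing order. Then $E[\tilde Y(R)\psi(R')]=\langle\tilde X\psi\rangle$ for integrable $\psi$.

Given a nondecreasing regular $v$, viewed as a function of $t$, choose a convex $g$ with $tg'-g=v$. Thus $dg'=dv/t$, the function $tg''$ is bounded, and $B_g(a,b)=g(a)-ag'(b)+v(b)$. Writing $\Delta_g=\Phi_g(Y)-\Phi_g(X)$, we obtain
$$0\le EB_g(\tilde Y(R),\tau(R'))=\Delta_g+\nu(v)+\langle B_g(\tilde X,\tau)\rangle.\tag{5.9}$$
The last term is $O_P(n^{-3/4})$. Here and below, such errors may depend on $\eta$ and $v$, but not on $Q$ or the semigroup.

**The matrix mixes little.** Let $g_0$ correspond to $v_0$. We have
$$\frac{dv_0}{d\log t}=\frac{te^{-t}}{\lambda}\le C\ell,\qquad |a/t-1|\ge\tfrac12\min(1,|\log(a/t)|).$$
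Hence $|a/t-1|\ge(c/\ell)\min(1,|v_0(a)-v_0(t)|)$. Reading $d$ in the coordinate $t$, it follows that
$$B_{g_0}(a,b)=\int_b^a(a/t-1)\,dv_0(t)\ge\frac c\ell\,d(a,b)^2.$$
Apply this with $a=\tilde Y(R)$, once for $b=\tau(R)$ and once for $b=\tau(R')$. The triangle inequality, Proposition 5.2(i), (5.9) and Lemma 5.4 give
$$\mathcal E\le C\ell\Delta_{g_0}+C\ell^3\eta\,\mathcal E+O_P(n^{-3/4}).$$
For small $\eta$, the middle term is at most $\mathcal E/2$, so
$$\mathcal E\le C\ell\Delta_{g_0}+O_P(n^{-3/4}).$$

Now apply (5.9) and Lemma 5.4 to any nondecreasing $\kappa$-regular $v$:
$$\sigma_n\Delta_g\ge-C\kappa\ell^3\eta\,\sigma_n\Delta_{g_0}-o_P(1).$$
This condition no longer involves $Q$. By (2.3), Proposition 5.1 and the portmanteau theorem, for any finite family of such $v$,
$$\overline p(\eta)\le P\Big(\int\hat G\,\frac\varsigma t\,dv\ge-C\kappa\ell^3\eta N\text{ for all }v\text{ in the family}\Big),\tag{5.10}$$
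where $N=\int\hat G\,(\varsigma/t)\,dv_0$.

**Reduction to persistence.** We have
$$c\,\frac{e^{-|z|/2}}{1+|z|}\le\frac\varsigma t\le Ce^{-|z|/2},\qquad\frac{dv_0}{dz}\le C.$$
Thus $N$ is centred Gaussian with bounded variance, and $P(N>\ell)\le e^{-c\ell^2}$.

Fix $\varepsilon\in(0,1/10)$ and let $L=(2-10\varepsilon)\ell$. Divide $[-L,L]$ into intervals $J$ of length comparable to $\eta^\varepsilon$. In the coordinate $r$, each has length comparable to $\eta^\varepsilon\lambda$. So there is a nondecreasing $C\eta^{-4\varepsilon}$-regular function $v_J$ rising from $0$ to $1$ inside $J$.

Use this family in (5.10). On $[-L,L]$ we have $\varsigma/t\ge c\eta^{1-5\varepsilon}/\ell$. If the event in (5.10) occurs and $N\le\ell$, then
$$\max_J\hat G\ge-C\ell^5\eta^\varepsilon\quad\text{for every }J.$$
By (5.4), the oscillation of $\hat G$ on every $J$ is at most $\ell\eta^\varepsilon$, outside an event of probability $C\ell\eta^{-\varepsilon}e^{-c\ell^2}$. For small $\eta$, these bounds force $\hat G\ge-1/L$ throughout $[-L,L]$. Proposition 5.3 gives
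$$\overline p(\eta)\le\eta^{(2-10\varepsilon)\theta+o(1)}.$$
Let $\varepsilon\to0$. ∎

### 5.5. Proof of Theorem 4.4

We find two monotones that disagree with positive limiting probability. Work along a subsequence attaining the upper limit. Let $\tau_n$ be the profile of the state $[\tau]$, so that $\tau_n\to\tau$ in $L^1$ and locally uniformly.

Put $\beta=\delta/12$, and take $g\in\mathcal G$ with $g''$ supported in $(1,e^\beta)$. Let $f$ attain $M_g([\tau])$. We may take $f$ nondecreasing, because ordering $x$ and $f$ alike minimizes $\sum_i(x_i-tf_i)_+$.

The step function $w_n=g'(\tau_n/\tilde f)$ is nondecreasing. Indeed, it is the gradient of a symmetric convex function at a strictly increasing vector. By (2.2), the log-sum inequality and Proposition 5.2(i),
$$M_g(Y)-M_g(X)=\langle w_n(\tilde Y-\tilde X)\rangle+O_P(n^{-3/4}).\tag{5.11}$$

**The gradient rises within a fixed interval.** For large $n$, both $\langle(\tau_n-\tilde f)_+\rangle$ and $\langle(\tilde f-\tau_n)_+\rangle$ are at least $\delta/3$. The first bound shows that the integral of $\tau_n$ over $\{\tau_n\ge e^\beta\tilde f\}$ is at least $\delta/4$. Hence this set meets $(0,r_1]$, for some $r_1<1$ depending only on $\delta$. It follows that $w_n=1$, and so $\tilde f\le\tau_n$, on $[r_1,1)$.

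In particular $\tilde f\le\tau(r_1)+1$ on $(0,r_1]$. The second bound then shows that $\{\tilde f>\tau_n\}$ has measure at least $2r_0$, for some $r_0>0$ depending only on $\delta$. On this set $w_n=0$. By monotonicity, $w_n=0$ on $(0,r_0]$.

**Flat pieces of $g'$ give flat pieces of the gradient.** Suppose $g'$ equals $c\in(0,1)$ on $[a,ae^s]$. Between the last cell with $w_n<c$ and the first with $w_n>c$, the ratio $\tau_n/\tilde f$ grows by a factor of at least $e^s$. Since $\tilde f$ is nondecreasing, $\tau_n$ grows by at least this factor.

By Helly's theorem, $w_n\to w\circ\tau$ along a further subsequence. The limit $w$ equals $c$ on a subinterval of $[\tau(r_0),\tau(r_1)]$ of logarithmic length at least $s$.

**Two gradients differ.** For $k=1,\dots,q$, choose $g_k$ as above so that $g_k'$ has $2^k$ flat pieces at distinct levels in $(0,1)$, each of logarithmic length $\beta2^{-k-1}$. Take limits $w^{(k)}$ along a common subsequence. If they all agreed almost everywhere, the flat pieces of the common function would have total logarithmic length at least
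$$\sum_{k=1}^q2^{k-1}\beta2^{-k-1}=q\beta/4.$$
This is impossible once $q\beta/4>\log(\tau(r_1)/\tau(r_0))$.

So two limits differ. Both equal $0$ near zero and $1$ near infinity, so they are linearly independent modulo constants. By (5.11) and Proposition 5.2(ii), the two corresponding variables $\sigma_n(M_{g_k}(Y)-M_{g_k}(X))$ converge to a nondegenerate Gaussian pair. With positive limiting probability they have opposite signs, and then $X$ and $Y$ are incomparable.

Finally, (5.3) and the hypothesis show that $X$ is free with vanishing probability. Now (2.1) and the exchangeability of $X$ and $Y$ give the claim. ∎

## Appendix A. Proof of Lemma 5.4

We may take $\kappa=1$. Note that $v_0(1)\le C\ell$ and $|r-r'|\le Cd(r,r')$.

**Matching the endpoint values.** Let $\omega$ be piecewise linear, with values $0,\pi,2\pi,3\pi$ at $0,\frac14,\frac34,1$. Each $e^{ik\omega}$, for a nonzero integer $k$, is a phase. Proposition 4.2 gives $|\nu(e^{ik\omega})|\le Ck^2\eta\mathcal E$.

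Fix a smooth function $\varphi$ on the unit circle that equals $0$ near $1$ and equals $1$ near $-1$. Then $\chi=\varphi(e^{i\omega})$ is smooth, equals $0$ near $r=0$, and equals $1$ near $r=1$. Summing the Fourier series of $\varphi$ gives $|\nu(\chi)|\le C\eta\mathcal E$.

Since $|v(1)-v(0)|\le C\ell$, we may subtract $(v(1)-v(0))\chi$ and a constant from $v$. This leaves a smooth periodic function $\psi$ of mean zero, with $|\psi^{(j)}|\le C\ell\lambda^{-j}$ for $0\le j\le4$.

**Localizing.** The primitive $\Theta(r)=\int_0^r\psi$ is periodic and satisfies $|\Theta|\le C\ell\lambda$. Cover $\mathbb R/\mathbb Z$ by $O(\ell)$ arcs $I$ of length at most $1/2$, on each of which $\lambda$ is comparable to $|I|$. One arc of length comparable to $\eta^2$ surrounds $0$, and the others grow geometrically away from it.

Take a subordinate partition of unity with $|\chi_I^{(j)}|\le C|I|^{-j}$ for $j\le5$. Then
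$$\psi=\sum_I\psi_I,\qquad\psi_I=(\chi_I\Theta)'.$$
Each $\psi_I$ has mean zero, is supported inside $I$, and satisfies $|\psi_I^{(4)}|\le C\ell|I|^{-4}$.

**Expanding in phases.** For $k\ne0$, let $\zeta_{I,k}$ equal $1$ at the endpoints of $I$. Let it wind $k$ times along $I$ and once along the complementary arc, at constant speed on each. It is a phase, and
$$|\zeta_{I,k}(r)-\zeta_{I,k}(r')|\le C|k|\,d(r,r').$$
Fourier expansion on $I$ gives $\psi_I=\sum_{k\ne0}c_k\zeta_{I,k}$, with $|c_k|\le C\ell k^{-4}$. Since $\psi_I$ vanishes at the endpoints, $\sum_kc_k=0$, so the expansion also holds outside $I$. By Proposition 4.2,
$$|\nu(\psi_I)|\le C\eta\mathcal E\sum_kk^2|c_k|\le C\ell\eta\mathcal E.$$
Summing over the arcs proves the lemma. ∎

## Appendix B. Proof of Proposition 5.3

**Comparison with stationary processes.** The identity $(v-t)_+=(t-v)_++(v-1)+(1-t)$ turns (5.1) into
$$G(t)=\int_0^t(t-v)e^{-v/2}dW_v+(1-t-e^{-t})N_0+\big(1-(1+t)e^{-t}\big)N_1.$$
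Near zero, the last two coefficients are $O(t^2)$, with derivatives $O(t)$. Define
$$\Xi(z)=\begin{cases}\hat G(z)-U_-(\log t),&z<0,\\ \hat G(z)-U_+(t),&z>0.\end{cases}$$
By the formula above and (5.1), $\Xi$ and $\Xi'$ have standard deviations $O(e^{-|z|/3})$. This proves the variance bounds. Together with full support, it also shows that the variance of $\hat G$ is bounded away from zero.

Fix $\varepsilon\in(0,1)$, and call $\varepsilon L\le|z|\le L$ the outer region. By (5.4), $|\Xi|\le1/L$ there, except with probability smaller than every exponential in $L$. For large $L$, the two parts of this region involve $U_-$ and $U_+$ through disjoint increments of $W$. These processes are therefore independent there, and each runs for time $(1-\varepsilon)L+o(1)$.

**Changing the level.** On these intervals, (2.4) is unchanged if the level $0$ is replaced by $\pm2/L$. We use a change of measure, as in [AD13].

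To raise $U_+$ by at least $2/L$ on $[t_1,t_2]$, add to $dW_v$ a drift with density $C/L$ on $[t_1,t_2+1]$. To raise $U_-$ on $[s_1,s_2]$, use the density $Cv^{-1/2}/L$ on $[e^{s_1-1},e^{s_2}]$. Both densities have squared $L^2$ norm $O(1/L)$. By the Cameron–Martin theorem and Hölder's inequality, the probabilities $\pi_1,\pi_2$ of an event with and without the drift satisfy, in either order,
$$\pi_1\le\pi_2^{1/p}\exp\Big(\frac{C}{(p-1)L}\Big)\qquad(p>1).$$
Let $L\to\infty$ and then $p\downarrow1$.

**Upper bound.** Outside the negligible event above, $\hat G\ge-1/L$ forces $U_\pm\ge-2/L$ on the outer region. This has probability $e^{-(1-\varepsilon)\theta L+o(L)}$. Let $\varepsilon\to0$.

**Lower bound.** Likewise, for large $L$, the event $U_\pm\ge2/L$ gives $\hat G\ge ae^{-|z|/2}$ on the outer region, with probability at least $e^{-\theta L-o(L)}$.

Divide $[-\varepsilon L,\varepsilon L]$ into $O(\varepsilon L)$ intervals of sufficiently small length, depending only on $a$. On each, $\hat G\ge a$ with probability bounded below. Indeed, its value at an endpoint exceeds $a+1$ with probability bounded below, while (5.4) makes an oscillation larger than one less than half as likely.

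The covariance (5.2) is nonnegative, so Slepian's inequality allows these probabilities to be multiplied. This gives the lower bound $e^{-(\theta+C\varepsilon)L-o(L)}$. Let $\varepsilon\to0$. ∎
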